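# Generating All Crystallographically Invariant Functions from Low Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function invariant under a crystallographic group can be expanded in an invariant Fourier basis, or factored through an embedding of the orbit space. We determine, up to a factor polynomial in the dimension $n$, the frequency at which the first representation yields the second. Let $\ell$ be the least distance by which a group element of infinite order moves a point. The basis functions of frequency below $2\pi/\ell$ never separate orbits. We show that those of frequency at most $(2n)^C/\ell$, for an absolute constant $C$, generate all others as polynomials. They therefore embed the orbit space, and every smooth invariant function is a smooth function of them. The same cutoff works for equivariant functions, uniformly over all finite-dimensional unitary representations. By comparison, Noether's bound grows with the order of the point group, which can be $2^n n!$. Relative to the shortest translation, we find that the worst-case cutoff is $\exp((1+o(1))\sqrt{n\log n})$. The proof uses the classification of finite simple groups.

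## 1 Introduction

Adams and Orbanz [1] give two representations of the functions invariant under a crystallographic group $\mathbb G$. The linear one expands a function in invariant eigenfunctions $e_1,e_2,\dots$ of the Laplacian. It is smooth and explicit, but infinite. The nonlinear one writes a continuous invariant function as $h\circ\rho$, where $\rho$ embeds the orbit space into some $\mathbb R^N$. It is finite, but their existence theorem for $\rho$ is topological and does not address smooth functions.

One can try to combine the two by choosing $\rho=(e_1,\dots,e_N)$. Zhang et al. [23] use such a truncated basis as the input layer of a neural network. If the cutoff is too low, distinct orbits are merged, and no later layer can tell them apart. This work determines where to truncate, for every crystallographic group in every dimension. Earlier work is discussed in Section 6.

### 1.1 A non-technical overview

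**An obstruction.** Suppose $\mathbb G$ contains a screw motion that advances by $\ell$ along its axis. On that axis, an invariant function has period $\ell$, so it is constant unless it contains a frequency of at least $2\pi/\ell$. Crystallographers know this effect as a systematic absence. For example, in the space group $\mathrm P6_1$, the first five reflections along the axis are missing.

**The main result.** Up to a polynomial factor, there is no other obstruction (Theorem 3). Above frequency $(2n)^C/\ell$, every further basis function is a polynomial in the earlier ones. The size of the point group and the singularities of the orbit space do not enter the bound.

**The difficulty.** Near a singular point, an orbit can have $n!$ points arbitrarily close together, clustered on many scales. No bump function of bounded frequency resolves them. To prove algebraic generation, we must also separate orbits in $\mathbb C^n$, where functions of bounded frequency grow exponentially.

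**The method.** We construct invariant functions by summing a product $p\,\psi^k$ over the group. The peak function $\psi$ suppresses the distant points of an orbit, and the polynomial $p$ prescribes values at the nearby ones. Three geometric facts keep the frequency small:

- The nearby points belong to an orbit of a finite subgroup.
- Orbit polytopes of point groups have sharp vertices, which lets $\psi$ offset the exponential growth.
- Interpolation on orbits of point groups needs only polynomial degree, with bounds that do not deteriorate as points collide.

Section 5 states these facts, and the appendix contains the longer proofs.

## 2 Preliminaries: Groups and their systole

Throughout, $\mathbb G$ is a **crystallographic group**, that is, a discrete group of isometries of $\mathbb R^n$ with compact quotient. We write its elements as $\phi x=A_\phi x+b_\phi$. The same formula defines an isometric action on $\mathbb C^n$. The translations in $\mathbb G$ form a subgroup $L$, and $P=\{A_\phi\}$ is the **point group**.

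The symbol $\mathrm{poly}(n)$ stands for a positive quantity that is at most $(2n)^C$, for an absolute constant $C$. We call a finite subgroup of $O(n)$ **rational** if it is conjugate in $GL_n(\mathbb R)$ to a subgroup of $GL_n(\mathbb Z)$.

**Fact 1** (Bieberbach, see [20]; Minkowski [16]). *The group $L$ is a lattice of rank $n$, and $P\cong\mathbb G/L$ is rational. A rational subgroup of $O(n)$ has order at most $(2n)!$.*

Finite subgroups of $\mathbb G$ meet $L$ trivially, so they inject into $P$. If an element of a rational group has an eigenvalue of order $k$, Euler's totient satisfies $\sqrt{k/2}\le\varphi(k)\le n$. Hence $k\le 2n^2$.

**Definition 2.** The **systole** of $\mathbb G$ is
$$\ell=\min\{|\phi x-x| : x\in\mathbb R^n,\ \phi\in\mathbb G\text{ of infinite order}\}.$$

An element $\phi$ of infinite order translates some line by a vector $b\ne0$, and $|b|$ is its least displacement. If $A_\phi$ has order $k$, then $kb\in L$. The minimum is therefore attained, and
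$$s/g(n)\le\ell\le s. \tag{1}$$
Here $s=s(\mathbb G)$ is the length of a shortest nonzero vector of $L$, and $g(n)$ is the largest finite order of an element of $GL_n(\mathbb Z)$.

## 3 Preliminaries: Invariant trigonometric polynomials

A **trigonometric polynomial** is a finite sum $\sum_\xi c_\xi e^{i\xi\cdot x}$ with $\xi\in\mathbb R^n$. Its **frequency** is the largest $|\xi|$ that occurs. Let $\mathcal T$ be the complex algebra of $L$-periodic trigonometric polynomials, and $\mathcal A$ the subalgebra of $\mathbb G$-invariant ones.

For a finite-dimensional unitary representation $\sigma$ of $\mathbb G$, let $\mathcal A_\sigma$ be the $\mathcal A$-module of vector-valued trigonometric polynomials that are **equivariant**, meaning $f(\phi x)=\sigma(\phi)f(x)$. This covers vector fields, tensor fields and Bloch waves.

The **invariant Fourier basis** [1] consists of real invariant functions $e_i$ with $-\Delta e_i=\lambda_ie_i$, orthonormal on a fundamental region. Fourier expansion on $\mathbb R^n/L$ shows that the $e_i$ with $\lambda_i\le B^2$ span exactly the elements of $\mathcal A$ of frequency at most $B$. We collect them into a map
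$$\rho_B=(e_i)_{\lambda_i\le B^2}:\mathbb R^n\to\mathbb R^N.$$
Let $\omega_{\rm sep}$ be the least $B$ for which $\rho_B$ separates the orbits in $\mathbb R^n$. Let $\omega_{\rm gen}$ be the least $B$ for which its components generate the algebra $\mathcal A$. Since $\mathcal A$ separates orbits, $\omega_{\rm sep}\le\omega_{\rm gen}$.

## 4 From the linear to the nonlinear representation

### 4.1 Generation theorem

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every $n$ and every crystallographic group on $\mathbb R^n$, with $B=(2n)^C/\ell$.*

1. *Every element of $\mathcal A$, and in particular every $e_i$, is a polynomial in the components of $\rho_B$.*
2. *For every finite-dimensional unitary representation $\sigma$, the module $\mathcal A_\sigma$ is generated by its elements of frequency at most $B$.*
3. *If $B'<2\pi/\ell$, then $\rho_{B'}$ is constant on a line.*

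*Consequently,*
$$\frac{2\pi}{\ell}\;\le\;\omega_{\rm sep}\;\le\;\omega_{\rm gen}\;\le\;\frac{(2n)^C}{\ell}.$$

*Proof.* See Appendix E. ∎

### 4.2 Smooth factorization

**Corollary 4.** *For $B\ge(2n)^C/\ell$, the map $\rho_B$ induces a homeomorphism of $\mathbb R^n/\mathbb G$ onto its image. A real function $f$ is invariant and continuous if and only if $f=h\circ\rho_B$ for a continuous $h:\mathbb R^N\to\mathbb R$. It is invariant and smooth if and only if $h$ can be chosen smooth.*

*Proof.* The first two claims follow from compactness of the quotient and Tietze's theorem.

For the third, choose a finite $P$-invariant generating set $\Xi$ of the reciprocal lattice. The map $\iota(x)=(e^{i\xi\cdot x})_{\xi\in\Xi}$ embeds $\mathbb R^n/L$ into $\mathbb C^\Xi$, and is equivariant for a unitary action of the finite group $\mathbb G/L$. A smooth invariant $f$ extends smoothly to $\mathbb C^\Xi$, and averaging makes the extension invariant.

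By Schwarz's theorem [21], a smooth function invariant under a finite orthogonal group is a smooth function of finitely many real invariant polynomials. Their compositions with $\iota$ lie in $\mathcal A$, and so are real polynomials in $\rho_B$. ∎

### 4.3 Sharpness

The systole can be much smaller than the shortest translation. Theorem 3 determines how much this matters.

**Corollary 5.** *As $\mathbb G$ ranges over the crystallographic groups on $\mathbb R^n$,*
$$\sup_{\mathbb G}\;s(\mathbb G)\,\omega_{\rm gen}(\mathbb G)=\exp\bigl((1+o(1))\sqrt{n\log n}\bigr).$$
*The same holds for $\omega_{\rm sep}$, and also if the supremum is restricted to the symmorphic groups $L\rtimes P$.*

*Proof.* Levitt and Nicolas [14] show that $\log g(n)\sim\sqrt{n\log n}$. With (1) and Theorem 3, this gives the upper bound.

For the lower bound, let $k$ be the product of the primes $p\le t$. For each such $p$, let $V_p$ be the sum-zero hyperplane in $\mathbb R^p$. Put $\Lambda_p=V_p\cap\mathbb Z^p$, and let $v_p$ be the projection of a standard basis vector to $V_p$. Let $L\subset\mathbb R\times\prod V_p$ be generated by $\mathbb Z\times\prod\Lambda_p$ and $v=(1/k,(v_p)_p)$.

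The map $A$ that fixes $\mathbb R$ and shifts the coordinates of each $V_p$ cyclically preserves $L$. In $L\rtimes\langle A\rangle$, the element $x\mapsto Ax+v$ has least displacement $1/k$. Thus $\omega_{\rm sep}\ge2\pi k$.

A nonzero $V_p$-component of a lattice vector has length at least $\sqrt{1-1/p}$. If all these components vanish, the vector lies in $\mathbb Z$. Hence $s\ge1/\sqrt2$.

Choose $t$ as large as possible with $1+\sum_{p\le t}(p-1)\le n$, and fill the remaining dimensions with copies of $\mathbb Z$. The prime number theorem gives $\log k\sim\sqrt{n\log n}$. ∎

**Example 6** (A polynomial factor is necessary). Let $\mathbb G=\mathbb Z^n\rtimes\mathrm{Alt}(n)$, with $n\ge3$. Averaging the translation part over the cycles of a permutation shows $\ell\ge n^{-1/2}$.

To separate a generic point from its image under a transposition, an invariant function must have a nonzero antisymmetric part. Each frequency vector of that part is $2\pi$ times a vector of distinct integers. Therefore
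$$\ell\,\omega_{\rm sep}\ge2\pi\sqrt{(n^2-1)/12}.$$

## 5 The geometry of orbits

The results of this section are the ingredients of Theorem 3. The first supplies quartic forms that take few values on each orbit, and the other three are derived from it. Hermitian products are linear in the first argument, and $\pi_W$ is the orthogonal projection onto $W$.

**Proposition 7** (Quartic forms). *There is an integer $M=\mathrm{poly}(n)$ with the following property. Every rational $K\le O(n)$ permutes a set $\mathcal X$ of at most $M$ pairs $(W,u)$, where $W\subset\mathbb C^n$ is a subspace and $u\in W^{\otimes4}$ is a unit vector. The set $\mathcal X$ is closed under $u\mapsto iu$. If $\mathcal W$ denotes the set of subspaces that occur, then*
$$\max_{W\in\mathcal W}|\pi_Wy|\ge\frac{|y|}{\sqrt n}\qquad\text{for all }y\in\mathbb C^n, \tag{2}$$
$$\max_{u:(W,u)\in\mathcal X}\operatorname{Re}\langle\tau,u\rangle\ge\frac{|\tau|}{2n^2}\qquad\text{for all }W\in\mathcal W,\ \tau\in W^{\otimes4}. \tag{3}$$

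*Proof.* See Appendix B. ∎

The forms $q_u(y)=\langle y^{\otimes4},u\rangle$ satisfy $q_u(Ay)=q_{A^{-1}u}(y)$. Each of them therefore takes at most $M$ values on any $K$-orbit.

**Theorem 8** (Short displacements). *There is a number $\kappa=\mathrm{poly}(n)\ge1$ such that, for every $x\in\mathbb R^n$ and $R<\ell/\kappa$, the elements $\phi\in\mathbb G$ with $|\phi x-x|\le R$ generate a finite group.*

*Proof.* See Appendix C. ∎

This is a form of the Margulis lemma with a polynomial constant.

**Proposition 9** (Sharp vertices). *There is a number $\kappa'=\mathrm{poly}(n)$ with the following property. Let $K\le O(n)$ be rational and $y,y'\in\mathbb R^n$. After possibly exchanging $y$ and $y'$, there is a vector $\xi\in\mathbb R^n$ with*
$$|\xi|\le\kappa'\qquad\text{and}\qquad\xi\cdot(y-v)\ge|y-v|\quad\text{for all }v\in Ky\cup Ky'. \tag{4}$$

*Proof.* See Appendix D.1. ∎

Two functions **agree to order $m$** on a set if their derivatives of order less than $m$ coincide there.

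**Proposition 10** (Interpolation). *For each $m\ge1$, there is an integer $D=m\cdot\mathrm{poly}(n)$ with the following property. Let $K\le O(n)$ be rational, and let $Y_0$ be a union of one or two $K$-orbits in the closed unit ball of $\mathbb C^n$. Let $0<\eta\le1$, and let $F$ be a holomorphic map from the open $\eta$-neighborhood of $Y_0$ to a finite-dimensional Hilbert space, with $|F|\le1$. Then some polynomial map $p$ agrees with $F$ to order $m$ on $Y_0$ and satisfies*
$$|p(w)|\le(2/\eta)^D\max(1,|w|)^D\qquad\text{for all }w\in\mathbb C^n.$$

*Proof.* See Appendix D.2. ∎

## 6 Related work and additional references

**In machine learning.** The two representations are those of [1]. Zhang et al. [23] compute the invariant basis in closed form and truncate it at a chosen frequency. Hordan et al. [9] study a related question, the degree needed to separate point clouds and weighted graphs.

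**In spectral geometry.** Bérard, Besson and Gallot [4] embed a closed manifold using all of its eigenfunctions. Bates [3] and Portegies [19] bound the number needed in terms of dimension, Ricci curvature, volume and injectivity radius. The injectivity radius degenerates at the singular points of an orbit space, and these results do not concern algebraic generation.

**In invariant theory.** For symmorphic groups, $\mathcal A$ is an algebra of multiplicative invariants [15]. Noether's degree bound [18], applied to the map $\iota$ of Corollary 4 with $\Xi=-\Xi$, gives $\omega_{\rm gen}\le|P|\max_{\xi\in\Xi}|\xi|$. Hegedűs, Maróti and Pyber [8] improve Noether's bound for groups far from cyclic. Göbel [5] gives a quadratic degree bound for permutation groups. Tiep [22] uses the classification of finite simple groups to find one semi-invariant of linear degree. We know of no earlier bound that determines the frequency cutoff within a polynomial factor.

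**Techniques.** Several ideas in the proofs are borrowed:

- The relation between self-dual codes and tensor powers in Lemma 13 is familiar from Clifford groups [17].
- Lemma 14 is a crude, self-contained form of the virtual degree estimate of Larsen and Shalev [13].
- The restriction to a unipotent radical follows Landazuri and Seitz [12].
- The normalization in Appendix C is modeled on the standard realizations of Kotani and Sunada [11].
- Sorting, used in Appendix D.1, is a standard source of invariants [2].
- The sums in Appendix E are Poincaré series.

## 7 Some open problems

**The exponent.** Our constant $C$ is large, so the theorem does not give useful numerical cutoffs in three dimensions. Example 6 shows $C\ge1$. We do not know whether $\ell\,\omega_{\rm gen}=O(n)$, or whether the classification of finite simple groups can be avoided.

**Degrees.** Theorem 3 expresses each $e_i$ as a polynomial in $\rho_B$, but does not bound its degree. Such a bound would turn approximation rates for Fourier series into rates for polynomial models on the embedded orbit space.

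# Appendix

Appendix A states the remaining results we quote. Appendices B–D prove the statements of Section 5, and Appendix E proves Theorem 3. Auxiliary notation is local to each proof.

## A Background: Simple groups and finite quotients

Let $\delta(T)$ be the least dimension of a nontrivial complex projective representation of a finite group $T$. The next statement combines the classification of finite simple groups, their standard structure theory [6, 10], and the lower bounds on $\delta$ in [12].

**Fact 11.** *There is an absolute constant $c_0$ such that every nonabelian finite simple group $T$ satisfies one of the following.*

*(a) $|\mathrm{Aut}\,T|\le\delta(T)^{c_0}$.*

*(b) $T=\mathrm{Alt}(k)$ with $k\ge8$. Its Schur multiplier and its outer automorphism group both have order 2.*

*(c) $T$ is a classical group in characteristic $p$, with natural module of dimension $r\ge20$ over $\mathbb F_q$ (over $\mathbb F_{q^2}$ if it is unitary). Its Schur multiplier has order prime to $p$. Consider the stabilizer of a singular point (of any point, for linear groups). Let $Q$ be its unipotent radical, and $S$ the derived group of a Levi factor. Then:*

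- *$Q$ is a $p$-group, $Q/Z(Q)$ is elementary abelian, and $Q$ has at most $q^{3r}$ images under $\mathrm{Aut}\,T$.*
- *$S$ is quasisimple, normalizes $Q$ without centralizing it, and satisfies $\delta(S)\ge q^{r/4}$.*

Case (a) contains the sporadic groups, the small alternating groups, and the groups of Lie type of bounded rank. In case (c), $S$ is classical of dimension $r-1$ or $r-2$.

The algebra $\mathcal T$ is the coordinate ring of the algebraic torus $\mathbb C^n/L$, and $\mathcal A$ is its ring of invariants under the finite group $\mathbb G/L$. The following facts are standard; see [7, Exposés V and XII].

**Fact 12.** *(a) The algebra $\mathcal A$ is finitely generated, and $\mathcal T$ is a finite $\mathcal A$-module. The maximal ideals of $\mathcal A$ are the ideals $\mathfrak n_z=\{f:f(z)=0\}$ for $z\in\mathbb C^n$, and $\mathfrak n_z=\mathfrak n_{z'}$ if and only if $z'\in\mathbb Gz$. The completion of $\mathcal A$ at $\mathfrak n_z$ is the ring of formal power series at $z$ invariant under the stabilizer of $z$.*

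*(b) A morphism of complex affine varieties that is proper in the Euclidean topology is finite.*

## B Proofs I: Quartic forms

### B.1 Tools: Certificates

Let a finite group $\Gamma$ act projectively on a complex vector space $V$ of finite dimension $d\ge1$. A **certificate** consists of:

- a subgroup $H\le\Gamma$;
- a nonzero $H$-invariant subspace $W\subset V$;
- a finite spanning set $X$ of $W^{\otimes4}$ such that every lift $h$ of an element of $H$ satisfies $hX=cX$ for some scalar $c$.

Let $\mu(\Gamma,V)$ be the least value of $[\Gamma:H]\,|X|$ over all certificates. If $d=1$, then $\mu=1$.

If $V_1\ne0$ is invariant under a subgroup $\Gamma_1$, the definition gives
$$\mu(\Gamma,V)\le[\Gamma:\Gamma_1]\,\mu(\Gamma_1,V_1). \tag{5}$$
Intersecting subgroups and tensoring spanning sets gives $\mu(\Gamma,V_1\otimes V_2)\le\mu(\Gamma,V_1)\,\mu(\Gamma,V_2)$.

Now suppose $\Gamma$ normalizes a group $N\le GL(V)$ that is finite modulo scalars. Let $U$ be an irreducible constituent of $V$ under $N$. Let $\Gamma_U$ be the stabilizer of its isomorphism class, and put $j=[\Gamma:\Gamma_U]$. By Clifford theory, the isotypic component of $U$ is a tensor product $U\otimes U'$ of projective representations of $\Gamma_U$, and the action on $U$ normalizes the image of $N$. Hence
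$$\mu(\Gamma,V)\le j\,\mu(\Gamma_U,U)\,\mu(\Gamma_U,U'),\qquad j\dim U\dim U'\le d. \tag{6}$$

**Lemma 13.** *Suppose $\Gamma$ normalizes an irreducible group $N\le GL(V)$ whose image $\bar N$ in $PGL(V)$ is a finite elementary abelian $p$-group. Then $\mu(\Gamma,V)\le d^6$.*

*Proof.* Assume $d\ge2$. Commutators define an alternating form on $\bar N$, which is nondegenerate by Schur's lemma. Thus $|\bar N|=d^2$ and $p\le d$.

We have $(xy)^{2p}=x^{2p}y^{2p}$ in $\mathbb C^\times N$. The elements with $x^{2p}=1$ therefore form a group $N_1$. It maps onto $\bar N$ and is normalized by $\Gamma$. The operators $x_1\otimes\dots\otimes x_4$ with $x_i\in N_1$ form an irreducible group $N_4$ on $V^{\otimes4}$. Its exponent divides $2p$, and modulo scalars it is $\bar N\otimes\mathbb F_p^4$.

Choose $a,b\in\mathbb F_p$ with $a^2+b^2=-1$. The dot product vanishes on the plane $\mathcal C$ spanned by $(1,0,a,b)$ and $(0,1,-b,a)$. So $\bar N\otimes\mathcal C$ is a Lagrangian subspace for the commutator form. Its preimage $N_0\le N_4$ is abelian, self-centralizing, of index $d^4$, and normalized by $\Gamma$.

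Let $v$ be a common eigenvector of $N_0$, and put $X=N_4v$. This set spans $V^{\otimes4}$, and $|X|\le2p\,d^4\le d^6$. It lies on $d^4$ lines, which carry distinct characters of $N_0$. Every common eigenvector of $N_0$ is hence a multiple of an element of $X$.

If $\gamma$ lifts an element of $\Gamma$, then $\gamma v$ is such an eigenvector. It follows that $\gamma X=N_4\gamma v$ is a multiple of $X$. ∎

**Lemma 14.** *A complex representation of $\mathrm{Alt}(k)$ of dimension $f$ has a basis of vectors whose orbits have size at most $16f^3$.*

*Proof.* Let $S^\lambda$ be a Specht module of $\mathrm{Sym}(k)$, of dimension $f_\lambda$. We show by induction that a subgroup of index at most $f_\lambda^3$ fixes some nonzero vector up to sign.

After tensoring with the sign character, we may assume that the first row of $\lambda$, of length $a$, is at least as long as the first column. Remove this row to obtain $\nu$. By Pieri's rule, the restriction of $S^\lambda$ to $\mathrm{Sym}(a)\times\mathrm{Sym}(k-a)$ contains $1\otimes S^\nu$. It suffices to prove $\binom ka\le(f_\lambda/f_\nu)^3$.

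Read from right to left, the hook lengths in the first row are $i+c_i$, where $0\le c_1\le\dots\le c_a\le a-1$. The mean of the $c_i$ is $c=(k-a)/a$. Concavity and Chebyshev's sum inequality give
$$\sum_i\log\frac{i+c_i}{i+c}\le\sum_i\frac{c_i-c}{i+c}\le0.$$
By convexity, $(1+x)^{3/2}\le1+ax$ on $[0,a-1]$, since this holds at both endpoints. Therefore
$$\prod_{i\le a}\Bigl(1+\frac{c_i}i\Bigr)\le\prod_{i\le a}\Bigl(1+\frac{ac}i\Bigr)^{2/3}=\binom ka^{2/3}.$$
The hook formula now gives $f_\lambda/f_\nu=\binom ka\big/\prod_i(1+c_i/i)\ge\binom ka^{1/3}$.

Thus $S^\lambda$ is spanned by vectors with orbits of size at most $2f_\lambda^3$. An irreducible representation of $\mathrm{Alt}(k)$ is a summand of a Specht module of at most twice its dimension. Projecting to that summand completes the proof. ∎

### B.2 Certificates of polynomial size

**Lemma 15.** *We always have $\mu(\Gamma,V)\le d^{C_0}$, where $C_0=\max(22,c_0+5)$.*

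*Proof.* We use induction on $d$, and may assume $d\ge2$ and $\Gamma\le PGL(V)$.

**1° Reduction.** By (5), we may assume that $V$ is irreducible. Let $\bar N$ be a minimal normal subgroup of $\Gamma$, and $N$ its preimage in $GL(V)$.

If $N$ is reducible, then $\dim U<d$ in (6). Also $\dim U'<d$, because $N$ is not scalar. The claim then follows by induction. If $N$ is irreducible and $\bar N$ is abelian, Lemma 13 applies.

In the remaining case, $\bar N=T_1\times\dots\times T_s$. The factors are copies of a nonabelian simple group $T$, and $\Gamma$ permutes them transitively. The derived groups $\hat T_i$ of their preimages are quasisimple and commute with each other. So $V=V_1\otimes\dots\otimes V_s$, with $\hat T_i$ irreducible on $V_i$. All $V_i$ have the same dimension $w\ge\delta(T)$.

**2° Cases (a) and (b) of Fact 11.** Use elements of $\Gamma$ to identify each pair $(V_i,\hat T_i)$ with $(V_1,\hat T_1)$. Let $\mathcal N$ be the normalizer of $\hat T_1$ in $SL(V_1)$. Schur's lemma gives
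$$|\mathcal N|\le w\,|\mathrm{Aut}\,T|,\qquad[\mathcal N:\hat T_1]\le w\,|\mathrm{Out}\,T|.$$
Each element of $\Gamma$ permutes the algebras $\mathrm{End}(V_i)$ and the groups $\hat T_i$. It therefore lifts to a permutation of the tensor factors, followed by $a_1\otimes\dots\otimes a_s$ with $a_i\in\mathcal N$.

Let $X_1$ be the union of the $\mathcal N$-orbits of a basis of $V_1^{\otimes4}$. The tensors $x_1\otimes\dots\otimes x_s$ with $x_i\in X_1$ give a certificate, so $\mu(\Gamma,V)\le|X_1|^s$.

In case (a), $|X_1|\le w^{c_0+5}$. In case (b), $\hat T_1$ acts on $V_1^{\otimes4}$ through $T$. The basis from Lemma 14 then gives
$$|X_1|\le w^4\cdot2w\cdot16w^{12}\le w^{22}.$$
Since $d=w^s$, the claim holds in both cases.

**3° Case (c).** Choose $Q_i,S_i\le T_i$ as in Fact 11. The normalizer $\Gamma_1$ of $\prod Q_i$ in $\Gamma$ contains $\prod S_i$, and has index at most $q^{3rs}$.

The center of $\hat T_i$ has order prime to $p$. So $Q_i$ lifts to a unique $p$-subgroup $\hat Q_i\cong Q_i$ of $\hat T_i$, and $\Gamma_1$ normalizes $\hat Q=\prod\hat Q_i$.

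Choose an irreducible $\hat Q_i$-constituent $U_i$ of $V_i$ on which $[\hat Q_i,S_i]$ acts nontrivially. Let $j_i$ be the size of the $S_i$-orbit of its isomorphism class.

- If $j_i>1$, the permutation representation on this orbit shows $j_i\ge\delta(S_i)$.
- If $j_i=1$, then $S_i$ acts projectively on $U_i$ and induces its conjugation action on the image of $\hat Q_i$. That action is nontrivial, so $\dim U_i\ge\delta(S_i)$.

Apply (6) to $\Gamma_1$, $\hat Q$ and $U=\bigotimes U_i$. We have shown that $t:=j\dim U\ge q^{rs/4}$. Hence $[\Gamma:\Gamma_1]\le t^{12}$ and $\dim U'\le d/t<d$.

The center of $\hat Q$ acts on $U$ by scalars, so Lemma 13 applies to $U$. With (5) and induction, we obtain
$$\mu(\Gamma,V)\le t^{12}\cdot j(\dim U)^6\cdot(d/t)^{C_0}\le t^{18}(d/t)^{C_0}\le d^{C_0}.\qquad∎$$

### B.3 Proof of Proposition 7

Decompose $\mathbb C^n$ orthogonally into irreducible $K$-modules. For each, take a certificate $(H,W,X)$ from Lemma 15.

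The scalars $c$ with $hX=cX$ for some $h\in H$ form a group. For such $h$ and $c$, the operator $c^{-1}h$ permutes the spanning set $X$, so its eigenvalues on $W^{\otimes4}$ have order at most $|X|$. One of them is $c^{-1}\zeta^4$, where $\zeta$ is an eigenvalue of $h$ on $W$. Since $\zeta$ has order at most $2n^2$, the order of $c$ is at most $2n^2|X|$.

The group of these scalars is thus cyclic of order at most $2n^2|X|$. Each element of $X$ therefore has an $H$-orbit of size at most $2n^2|X|^2$.

Decompose $W^{\otimes4}$ orthogonally into irreducible $H$-modules. In each summand, choose a unit vector $u$ proportional to the projection of an element of $X$. Let $\mathcal X$ consist of all resulting pairs $(AW,i^jAu)$, for $A\in K$ and $0\le j<4$. Then $|\mathcal X|\le8n^{7+2C_0}$.

If $u$ lies in the irreducible summand $U$, Schur orthogonality shows that the mean of $|\langle\tau,hu\rangle|^2$ over $H$ is $|\pi_U\tau|^2/\dim U$. For some summand, this is at least $|\tau|^2/n^4$. Together with the four choices of $i^j$, that proves (3). The same argument, applied to $K$ and a unit vector in each $W$, proves (2). ∎

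## C Proofs II: Short displacements

**Lemma 16.** *Let $S$ generate a rational group $K\le O(n)$, and let $y$ be a unit vector orthogonal to the $K$-fixed vectors. Then $\varepsilon:=\max_{A\in S}|Ay-y|\ge1/\mathrm{poly}(n)$.*

*Proof.* Applying a generator to $u$ changes $q_u(y)$ by at most $4\varepsilon$. Orbits in $\mathcal X$ have at most $M$ elements. Hence $|q_u(Ay)-q_u(y)|\le4M\varepsilon$ for all $A\in K$.

By (2), choose $W$ such that $a=\pi_Wy$ has length at least $n^{-1/2}$. Then (3) gives
$$|(\pi_WAy)^{\otimes4}-a^{\otimes4}|\le8n^2M\varepsilon.$$
The numbers $r_A=\langle Ay,a\rangle/|a|^2$ therefore satisfy $|r_A^4-1|\le8n^4M\varepsilon$. They have mean zero, and $r_I=1$. They change by at most $\sqrt n\,\varepsilon$ when $A$ is multiplied on the right by a generator.

Suppose $8n^4M\varepsilon<4^{-4}$. Then each $r_A$ is within $1/4$ of a fourth root of unity, and neighbors in the Cayley graph have the same root. All $r_A$ are thus within $1/4$ of $1$, which contradicts their mean being zero. ∎

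*Proof of Theorem 8.* Suppose the elements that move $x$ by at most $R$ generate an infinite group. We show $\ell\le\mathrm{poly}(n)R$.

**1° Few generators.** Add these elements one at a time, each enlarging the group generated so far, until that group $\Gamma$ is infinite. This takes at most $1+\log_2|P|$ steps.

Let $\phi$ be a random element that equals the identity with probability $1/2$, and is otherwise uniform on the chosen generators and their inverses. Each possible value has probability at least $1/a$, where $a=\mathrm{poly}(n)$.

The span of $\Gamma\cap L$ has dimension $d\ge1$. On the quotient of $\mathbb R^n$ by this span, $\Gamma$ acts through a finite group, and so fixes a point. The preimage of that point is an invariant affine subspace $E$, on which $\Gamma$ induces a crystallographic group. Let $P_E$ be its point group.

**2° Normalization.** Projecting $x$ to $E$ does not increase its displacements. Now replace $x$ by a minimizer of $\mathbb E|\phi x-x|^2$ on $E$, and put $v_\phi=\phi x-x$. Then $\mathbb E|v_\phi|^2\le R^2$. Since $A_\phi^{\mathsf T}v_\phi=-v_{\phi^{-1}}$ and the law of $\phi$ is symmetric, stationarity gives $\mathbb Ev_\phi=0$.

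Let $\Sigma=\mathbb E\,v_\phi v_\phi^{\mathsf T}$, and let $\bar\Sigma$ be the mean of $A\Sigma A^{\mathsf T}$ over $P_E$. The vectors $Av_\phi$ span the direction space of $E$, so $\bar\Sigma$ is positive definite there. It commutes with $P_E$ and has trace at most $R^2$.

The norm $|v|_*=|\bar\Sigma^{-1/2}v|$ is therefore $P_E$-invariant, and $|v|\le R|v|_*$. We use orthonormal coordinates for this norm. In these coordinates, $\bar\Sigma=I$, $\operatorname{tr}\Sigma=d$, and $|v_\phi|_*^2\le ad$.

**3° A random walk.** On symmetric matrices, the operator $\mathcal M:\Sigma'\mapsto\mathbb E\,A_\phi\Sigma'A_\phi^{\mathsf T}$ is self-adjoint and positive semidefinite, with
$$\langle\Sigma'-\mathcal M\Sigma',\Sigma'\rangle=\tfrac12\,\mathbb E\|A_\phi\Sigma'A_\phi^{\mathsf T}-\Sigma'\|^2.$$
The action of $P_E$ on symmetric matrices is rational, of dimension at most $n^2$. By Lemma 16, $\mathcal M$ has norm at most $1-1/\mathrm{poly}(n)$ on the complement of the invariant matrices. That complement contains $\Sigma-I$, whose norm is at most $d$. Hence $\mathcal M^t\Sigma\succeq I/2$ for some $t=\mathrm{poly}(n)$.

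Let $\phi_1,\dots,\phi_{t+1}$ be independent copies of $\phi$, and put
$$w=\phi_1\cdots\phi_{t+1}x-x=\sum_jA_{\phi_1\cdots\phi_{j-1}}v_{\phi_j}.$$
The summands are martingale differences, and the last has covariance $\mathcal M^t\Sigma$. Also $|w|_*\le b:=(t+1)\sqrt{ad}$.

For any unit vector $u$, the variable $Z=\langle w,u\rangle_*$ thus has mean zero and $\mathbb EZ^2\ge1/2$. Taking expectations in $(\max Z-Z)(Z+b)\ge0$ gives $\max Z\ge1/(2b)$.

**4° Covering.** Suppose $x$ is a nearest point of $\Gamma x$ to $x+ru$, where $r\ge0$. Then $|ru-w|_*\ge r$ for every value of $w$. So $2rZ\le b^2$, and $r\le b^3$. In the original norm, the balls of radius $b^3R$ around $\Gamma x$ therefore cover $E$.

The orbit $\Gamma x$ consists of at most $|P_E|\le(2d)^{2d}$ cosets of the translation lattice on $E$. Comparing packing and covering volumes, this lattice has a nonzero vector of length at most
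$$2|P_E|^{1/d}b^3R\le8n^2b^3R.$$
An element of $\Gamma$ that induces this translation has infinite order. Hence $\ell\le8n^2b^3R$. ∎

## D Proofs III: Vertices and interpolation

### D.1 Proof of Proposition 9

**1° Convex coordinates.** Put $\Psi(a)=a^{\otimes4}/|a|^3$ and $\Psi(0)=0$. For a unit tensor $u$, the function $\operatorname{Re}\langle\Psi(a),u\rangle$ is positively homogeneous of degree one. On the unit sphere, its first two derivatives are bounded by an absolute constant, and its Hessian annihilates the radial direction. The Hessian of $|a|$ there is the projection orthogonal to the radial direction. So $\operatorname{Re}\langle\Psi(a),u\rangle+c|a|$ is convex for some absolute constant $c$.

For $t=(W,u)\in\mathcal X$, define
$$F_t(v)=\operatorname{Re}\langle\Psi(\pi_Wv),u\rangle+(c+1)|\pi_Wv|,\qquad F=(F_t)_{t\in\mathcal X}.$$
The group $K$ permutes these functions, and their Lipschitz constants are bounded by an absolute constant. Subtracting the coordinates for $u$ and $-u$ and using (3) gives
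$$|\Psi(\pi_Wy)-\Psi(\pi_Wv)|\le2n^2|F(y)-F(v)|_\infty. \tag{7}$$

**2° Weights.** Let $\alpha$ and $\alpha'$ be the nondecreasing rearrangements of $F(y)$ and $F(y')$. After exchanging $y$ and $y'$ if necessary, $\sum_jj(\alpha_j-\alpha'_j)\ge0$. Number $\mathcal X$ so that $F(y)=\alpha$, and put
$$r_j=3j+\operatorname{sign}(\alpha_j-\alpha'_j).$$
Then $r_j\ge1$, $r_{j+1}-r_j\ge1$, and $r\cdot(\alpha-\alpha')\ge|\alpha-\alpha'|_\infty$.

Let $\beta$ be any vector, with nondecreasing rearrangement $\beta^\uparrow$. The tail sums $S_k=\sum_{j\ge k}(\beta^\uparrow_j-\beta_j)$ are nonnegative, and $S_1=0$. Summation by parts gives
$$r\cdot(\beta^\uparrow-\beta)\ge\max_kS_k\ge|\beta^\uparrow-\beta|_\infty.$$
For $v\in Ky\cup Ky'$, the rearrangement of $F(v)$ is $\alpha$ or $\alpha'$. In either case,
$$r\cdot(F(y)-F(v))\ge|F(y)-F(v)|_\infty. \tag{8}$$

**3° Subgradients.** Write $a=\pi_Wy$ and $a'=\pi_Wv$. Let $\hat a=a/|a|$, with $\hat a=0$ if $a=0$, and put
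$$D_W=|a'|-\operatorname{Re}\langle a',\hat a\rangle\ge0.$$
Each $F_t$ is the sum of a convex function and $|\pi_W\cdot|$. It therefore has a subgradient $\xi_t$ at $y$ with
$$\xi_t\cdot(y-v)\ge F_t(y)-F_t(v)+D_W\qquad\text{for all }v.$$
By (8), the vector $\xi_0=\sum_tr_t\xi_t$ satisfies
$$\xi_0\cdot(y-v)\ge|F(y)-F(v)|_\infty+\max_WD_W\qquad\text{for }v\in Ky\cup Ky'. \tag{9}$$
Its length is $O(M^2)$.

**4° Conclusion.** We claim
$$|a-a'|\le|\Psi(a)-\Psi(a')|+8D_W. \tag{10}$$
This is clear if $a$ or $a'$ vanishes. Otherwise, let $\zeta=\langle a',a\rangle/(|a||a'|)$.

If $\operatorname{Re}\zeta\ge3/4$, then $|\arg\zeta|<\pi/4$, so $\operatorname{Re}\zeta^4\le\operatorname{Re}\zeta$. Hence
$$|\Psi(a)-\Psi(a')|^2=|a|^2+|a'|^2-2|a||a'|\operatorname{Re}\zeta^4\ge|a-a'|^2.$$
If $\operatorname{Re}\zeta<3/4$, then $D_W\ge|a'|/4$. In this case (10) follows from $|a-a'|\le\bigl||a|-|a'|\bigr|+2|a'|$ and $|\Psi(a)|=|a|$.

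By (2), (7), (9) and (10), the vector $\xi=8n^{5/2}\xi_0$ satisfies (4). ∎

### D.2 Proof of Proposition 10

Write $\|p\|$ for the supremum of $|p|$ on the unit ball. The maximum principle on complex lines gives $|p(w)|\le\|p\|\max(1,|w|)^{\deg p}$. It therefore suffices to bound the degree and this norm.

**1° Coordinates.** Using (2), choose unit vectors $v_1,\dots,v_n$ successively, each in some $W\in\mathcal W$ and at distance at least $n^{-1/2}$ from the span of its predecessors. We use the coordinates $\zeta_j(z)=\langle z,v_j\rangle$. Their matrix has norm at most $\sqrt n$ and determinant of modulus at least $n^{-n/2}$. So
$$|z|\le n^{n+1}\max_j|\zeta_j(z)|.$$

By (3), the convex hull of the tensors $u$ paired with $W$ contains the ball of radius $1/(2n^2)$ in $W^{\otimes4}$. For each $j$, we can thus write
$$\zeta_j^4=\sum_th_t \tag{11}$$
with at most $M$ terms. Each $h_t$ is a multiple of a form $q_u$, satisfies $\|h_t\|\le2n^2$, and takes at most $2M$ values on $Y_0$.

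**2° Interpolating the Cauchy kernel.** Fix $j$. List the values of $h_t$ on $Y_0$, each $m$ times, as $a_{t,0},\dots,a_{t,S_t-1}$. For multi-indices with $0\le\alpha_t\le S_t$, put
$$H_\alpha=\prod_t\prod_{i<\alpha_t}(h_t-a_{t,i}).$$
If $\alpha_t=S_t$ for some $t$, then $H_\alpha$ vanishes to order $m$ on $Y_0$. Otherwise, let $a_\alpha=\sum_ta_{t,\alpha_t}$. Writing $1_t$ for the unit multi-indices, (11) gives
$$\frac{H_\alpha}{w^4-\zeta_j^4}=\frac1{w^4-a_\alpha}\Bigl(H_\alpha+\sum_t\frac{H_{\alpha+1_t}}{w^4-\zeta_j^4}\Bigr).$$

Start at $\alpha=0$ and iterate this identity, dropping every term with some $\alpha_t=S_t$. The process stops within $J=2mM^2$ rounds. Multiply the result by $w^3+w^2\zeta_j+w\zeta_j^2+\zeta_j^3$. We obtain a polynomial $r_{j,w}$, of degree at most $4J+3$, that agrees with $1/(w-\zeta_j)$ to order $m$ on $Y_0$.

Let $Z_j$ be the set of all fourth roots of the numbers $a_\alpha$. It contains $\zeta_j(Y_0)$ and has at most $4(2M)^M$ elements. If $\operatorname{dist}(w,Z_j)\ge\delta$, then $|w^4-a_\alpha|\ge\delta^4$. Round $k$ contributes at most $M^k$ terms, each with $\|H_\alpha\|\le(4n^2)^k$. For $\delta\le1$ and $|w|\le2$, we conclude that
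$$\|r_{j,w}\|\le15\,(8n^2M\delta^{-4})^J. \tag{12}$$

**3° Cauchy's formula.** Set $\delta=\eta/(16n^{n+1}(2M)^M)$. Let $\Omega_j$ be the union of the open discs of radius $\delta$ around $Z_j$. Its boundary has length at most 2, and each of its components has diameter at most $\eta/(2n^{n+1})$.

Call a product of components, one from each $\Omega_j$, a box. If a box meets $Y_0$, its closure lies in the domain of $F$. Define
$$p=\frac1{(2\pi i)^n}\sum_{\text{boxes meeting }Y_0}\oint\cdots\oint F(w)\prod_jr_{j,w_j}\;dw_1\cdots dw_n.$$
Here $F$ is written in the coordinates $\zeta_j$, and each integral runs over the boundary of a factor of the box.

With the true Cauchy kernel, each summand would equal $F$ on its own box and zero on the others. Hence $p$ agrees with $F$ to order $m$ on $Y_0$. Its degree is at most $n(4J+3)$. By (12),
$$\|p\|\le\bigl(30\,(8n^2M\delta^{-4})^J\bigr)^n\le(2/\eta)^{m\cdot\mathrm{poly}(n)}.\qquad∎$$

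## E Proofs IV: The generation theorem

We first show that it suffices to match derivatives up to a polynomial order. We then match them with functions of low frequency.

### E.1 The order of vanishing

From now on, fix $m=4nM^2+1$.

**Lemma 17.** *Let $z\in\mathbb C^n$. If $f\in\mathcal A$ vanishes to order $m$ at $z$, then $f\in\mathfrak n_z^2$. If $f\in\mathcal A_\sigma$ vanishes to order $m$ at $z$, then $f\in\mathfrak n_z\mathcal A_\sigma$.*

*Proof.* In coordinates centered at $z$, the stabilizer of $z$ acts as a rational group $K$. Take $\mathcal X$ from Proposition 7, and consider the polynomial $\prod_{(W,u)\in\mathcal X}(T-q_u)$ in the variable $T$. Its non-leading coefficients are homogeneous invariants, with degrees between 1 and $4M$.

The ideal $I$ they generate contains each $q_u^M$. By (11), it contains each $\zeta_j^{4M^2}$, and hence every form of degree at least $4nM^2$. Averaging over $K$ shows that an invariant form of degree at least $m$ is a combination of the generators of $I$ with invariant coefficients of positive degree. Fact 12(a) now gives the first claim.

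The same fact shows that $\mathfrak n_z\mathcal T$ contains every element of $\mathcal T$ that vanishes to order $m$ on $\mathbb Gz$. Diagonalizing $\sigma(L)$ identifies the $L$-equivariant trigonometric polynomials with a free $\mathcal T$-module of finite rank. In the second claim, we can therefore write $f=\sum a_iF_i$, with $a_i\in\mathfrak n_z$ and $F_i$ equivariant under $L$. Averaging $\sigma(\phi)^{-1}F_i\circ\phi$ over $\mathbb G/L$ replaces each $F_i$ by an element of $\mathcal A_\sigma$. ∎

### E.2 Localization

Theorem 3 is invariant under scaling, so we assume $\ell=5\kappa$. We must then find a cutoff $B=\mathrm{poly}(n)$.

Take $D$ from Proposition 10, and put $b=8n(\kappa'+1)$. For an integer $k$, set $\eta=1/(16kb|P|)$. The quantities $D$, $b$ and $\log|P|$ are polynomially bounded. We can therefore fix $k=\mathrm{poly}(n)$ such that
$$k\ge D+2n+2\qquad\text{and}\qquad4^k\ge16^{n+1}|P|\,(12|P|/\eta)^D. \tag{13}$$
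The cutoff will be $B=kb$.

Let $z,z'\in\mathbb C^n$ have imaginary parts $y,y'$, and suppose $\xi$ satisfies (4) for the group $P$. Put $Y=\mathbb Gz\cup\mathbb Gz'$, and let $Y_\eta$ be its open $\eta$-neighborhood.

The set $Y$ consists of at most $2|P|$ cosets of $L$, and distinct points of one coset are at least 5 apart. So each component of $Y_\eta$ contains at most $2|P|$ points of $Y$, and has diameter at most $4|P|\eta<1$. Let $U$ be the component containing $z$. Its stabilizer $\mathbb G_U$ is finite.

**Lemma 18.** *Let $F$ be holomorphic on $U$ and $\sigma$-equivariant under $\mathbb G_U$, with $|F|\le1$. There are $f\in\mathcal A_\sigma$ of frequency at most $B$, and an equivariant holomorphic function $\mathcal E$ on $Y_\eta$ with $|\mathcal E|\le1/4$, such that:*

1. *$f-\mathcal E$ agrees to order $m$ with $F$ on $Y\cap U$, and with $0$ on $Y\setminus\mathbb GU$.*
2. *If also $\xi\cdot y\ge|y|\ge1$, then $|f|\le1/|y|$ on $\mathbb R^n$.*

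*Proof.* **1° The peak function.** Define
$$\psi(w)=e^{-8ni\,\xi\cdot(w-z)}\prod_{j\le n}\operatorname{sinc}\bigl(8\sqrt n\,(w_j-z_j)\bigr),\qquad\operatorname{sinc}t=\frac{\sin t}t.$$
This is an average of the functions $e^{i\theta\cdot(w-z)}$ over real vectors with $|\theta|\le b$. Hence $|\psi(w)-1|\le e^{b|w-z|}-1$. On $U$, this is at most $1/(2k)$, so $|\psi|^k\ge1/2$ there.

Since $|\operatorname{sinc}t|\le e^{|\operatorname{Im}t|}/\max(1,|t|)$, we also have
$$|\psi(w)|\le\frac{\exp\bigl(8n\,[\,|y-\operatorname{Im}w|-\xi\cdot(y-\operatorname{Im}w)\,]\bigr)}{8|w-z|}. \tag{14}$$
For $w\in Y_\eta$, the imaginary part is within $\eta$ of $Py\cup Py'$. By (4), the exponent is then at most $b\eta$. Thus
$$|\psi(w)|\le\frac1{4|w-z|}\qquad\text{on }Y_\eta. \tag{15}$$

**2° The polynomial.** Let $K$ be generated by the elements that move $z$ by at most 4. They move $\operatorname{Re}z$ by at most 4, so $K$ is finite by Theorem 8.

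If both $w$ and $\phi w$ are within distance 2 of $z$, then $\phi\in K$. The points of $Y$ within distance 2 of $z$ therefore lie in a union $Y_0\subset Y$ of at most two $K$-orbits, each of which contains such a point.

The orbit $Kz$ has diameter at most $4|P|$. Its centroid is fixed by $K$, and $Y_0$ lies within distance $6|P|$ of it. Center at this centroid and rescale by $6|P|$. Apply Proposition 10 to the function that equals $F/\psi^k$ on $U$ and zero elsewhere. This function is bounded by 2, so we obtain an interpolating polynomial with
$$|p(w)|\le2\,(12|P|/\eta)^D\max(1,|w-z|)^D. \tag{16}$$

**3° The sum.** Define
$$f=\frac1{|\mathbb G_U|}\sum_{\phi\in\mathbb G}\sigma(\phi)^{-1}\,(p\psi^k)\circ\phi.$$
By (14) and (16), $p\psi^k$ is $O(|w|^{-2n-2})$ on every tube with bounded imaginary part. So the series converges locally uniformly to an entire equivariant function.

The Fourier transform of $p\psi^k$ on $\mathbb R^n$ is supported in the ball of radius $kb$. Diagonalize $\sigma(L)$ and compute the Fourier coefficients of $f$ by unfolding the sum. This shows that $f$ is a trigonometric polynomial of frequency at most $B$.

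**4° Near and far terms.** On a component $U'$ of $Y_\eta$, call $\phi$ near if $\phi U'$ lies within distance 2 of $z$, and far otherwise. Let $\mathcal E$ be the sum of the far terms. It is holomorphic and equivariant.

For near $\phi$, we have $Y\cap\phi U'\subset Y_0$. On that set, $p\psi^k$ agrees to order $m$ with $F$ if $\phi U'=U$, and with zero otherwise. This proves claim 1.

For far $\phi$ and $w\in U'$, we have $|\phi w-z|\ge1$. A packing argument in $\mathbb C^n$ shows that, for any $w$ and any $r\ge1$, at most $|P|(2r)^{2n}$ elements satisfy $|\phi w-z|\le r$. Summing over dyadic shells gives
$$\sum_{\phi:\,|\phi w-z|\ge1}|\phi w-z|^{-2n-1}\le2\cdot16^n|P|.$$
With (13), (15) and (16), this yields
$$|\mathcal E|\le4\cdot16^n|P|\,(12|P|/\eta)^D\,4^{-k}\le\tfrac14.$$

**5° Real points.** If $\xi\cdot y\ge|y|$, then (14) shows that (15) also holds on $\mathbb R^n$. For real $w$, every term satisfies $|\phi w-z|\ge|y|\ge1$. Since $k-D\ge2n+2$, the last estimate applies to the whole sum, with an extra factor $1/|y|$. This proves claim 2. ∎

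**Lemma 19.** *Every element of $\mathcal A_\sigma$ agrees to order $m$ on $Y\cap U$ with an element of frequency at most $B$.*

*Proof.* Consider the bounded holomorphic $\mathbb G_U$-equivariant functions on $U$, modulo those that vanish to order $m$ on $Y\cap U$. This is a finite-dimensional space, normed by the quotient of the supremum norm.

The elements of $\mathcal A_\sigma$ of frequency at most $B$ define a subspace. By Lemma 18, every vector of norm less than 1 is within distance $1/4$ of this subspace. No proper subspace has that property. ∎

### E.3 Proof of Theorem 3

Let $\mathcal B\subset\mathcal A$ be the algebra generated by the components of $\rho_B$. We regard $\rho_B$ as a morphism $\mathbb C^n/L\to\mathbb C^N$.

**1° Separation of complex orbits.** Let $z$ and $z'$ lie on different orbits. By Proposition 9, we may order them so that Appendix E.2 applies. Take $\sigma$ trivial.

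If $\mathbb Gz'$ meets $U$, apply Lemma 19 to an element of $\mathcal A$ that separates the two orbits. Otherwise, Lemma 18 with $F=1$ gives $|f(z)-1|\le1/4$ and $|f(z')|\le1/4$. In both cases, $\rho_B(z)\ne\rho_B(z')$.

**2° Local generation.** Now take $z'=z$. Lemmas 17 and 19 give
$$\mathfrak n_z=(\mathfrak n_z\cap\mathcal B)+\mathfrak n_z^2. \tag{17}$$
They also show that $\mathcal A_\sigma/\mathfrak n_z\mathcal A_\sigma$ is spanned by elements of frequency at most $B$.

The module $\mathcal A_\sigma$ is finitely generated, because it is a submodule of a finite module over the Noetherian ring $\mathcal A$. Nakayama's lemma at every maximal ideal proves part 2 of the theorem.

**3° Finiteness.** Let $y=\operatorname{Im}z$ have length at least 1. Apply Proposition 9 to the rational group $\pm P$, with $y'=y$. Choosing $v=-y$ in (4) gives $\xi\cdot y\ge|y|$.

Lemma 18 with $z'=z$ and $F=1$ yields an invariant $f$, of frequency at most $B$, with $|f(z)|\ge3/4$ and $|f|\le1/|y|$ on $\mathbb R^n$. Expand $f$ in the orthonormal functions $e_i$. The Cauchy–Schwarz inequality gives
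$$|\rho_B(z)|\ge\tfrac34\,\mathrm{vol}(\mathbb R^n/\mathbb G)^{-1/2}\,|y|.$$
So $\rho_B$ is proper on $\mathbb C^n/L$. By Fact 12(b), $\mathcal T$ is a finite $\mathcal B$-module, and hence so is $\mathcal A$.

**4° Global generation.** Let $\mathfrak p$ be a maximal ideal of $\mathcal B$. By steps 1° and 3°, exactly one ideal $\mathfrak n_z$ lies over it. Thus $\mathcal A/\mathfrak p\mathcal A$ is a finite-dimensional local algebra. By (17), its maximal ideal equals its own square, and so is zero.

Therefore $\mathcal A=\mathcal B+\mathfrak p\mathcal A$ for every $\mathfrak p$. Nakayama's lemma gives $\mathcal A=\mathcal B$, which is part 1. Undoing the scaling, the cutoff is $5\kappa kb/\ell=\mathrm{poly}(n)/\ell$.

**5° The lower bound.** Some element of $\mathbb G$ translates a line by $\ell$. Restricted to that line, each component of $\rho_{B'}$ is an $\ell$-periodic exponential sum with frequencies of modulus at most $B'$. Periodicity forces these frequencies to lie in $(2\pi/\ell)\mathbb Z$. If $B'<2\pi/\ell$, the restriction is constant, which is part 3.

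Orbits are countable, so the line meets more than one of them. Hence $\omega_{\rm sep}\ge2\pi/\ell$. ∎
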